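# Sampling Microdata with Exact Totals in High Dimension via Complex Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic census microdata can be generated by drawing $m$ households from a population model, conditioned on matching $d$ published counts exactly. Dwork, Greenewald and Raghavan showed that this sampling problem is NP-hard. They proposed a swap chain that performs well in experiments but has no mixing guarantee. General-purpose algorithms take time exponential in $d$.

We show that the problem is tractable in any dimension once each count has polylogarithmically many households that could plausibly change it by one. The population model is otherwise arbitrary. Under this condition we give a polynomial-time sampler for almost every target, and we prove that the swap chain mixes in polynomial time from almost every start. For polylogarithmic counts, about $\log m\,(\log\log m)^2$ such households suffice, and the swap chain can fail with order $\log m$. As an application, the basic $2\times2\times2$ moves mix rapidly on $N\times N\times N$ Poisson tables with fixed two-way margins, although they are not a Markov basis. The proofs rest on a rigorous analysis of complex Langevin dynamics.

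## 1 Introduction

A statistical agency publishes totals for a region, and a researcher wants a plausible list of households that reproduces them. The natural distribution over such lists draws households independently from a population model and conditions on the totals. Dwork, Greenewald and Raghavan (2024), hereafter DGR, study this task as the sampling version of *multidimensional multiset sum*. The same task underlies exact conditional tests in statistics.

DGR's *reduced chain* repeatedly replaces $k$ households by $k$ others with the same totals. They prove that it is irreducible when every household type in a box occurs, and they give examples where it is disconnected or exponentially slow. This leaves open which population models admit efficient sampling when there are many totals to match.

We identify a sufficient condition, which we call *flexibility*. A household is adjustable in count $j$ if, under the model, it could equally well have contributed one more or one less to that count. Suppose that households have bounded size and that each count has polylogarithmically many adjustable households in expectation. We prove two results for almost every target generated by the model.

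- The conditional distribution can be sampled, and its normalizing constant estimated, in polynomial time (Theorem 2).
- The reduced chain with constant $k$ mixes in polynomial time from almost every start (Theorem 3).

The number of counts may be as large as $m/\mathrm{polylog}(m)$. The adjustable households may be a vanishing fraction of the population, and the other types may be chosen adversarially. Logarithmic flexibility is necessary for the second result (Proposition 4). The method also applies to the standard walk on three-way contingency tables (Theorem 5).

At a technical level, we write the conditional marginals as averages against a complex measure on $d$ Lagrange multipliers. We estimate these averages by Langevin dynamics in $\mathbb C^d$, a heuristic from physics that can converge to wrong answers. To prove it correct here, we use the adjustable households to build a probability measure that imitates the complex one on holomorphic functions.

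**Organization of the paper.** Section 2 states the results, and Section 3 discusses related work. Section 4 analyzes the Langevin chain, and Section 5 turns it into a sampler. Section 6 treats the reduced chain. Section 7 discusses limitations.

## 2 Problem Formulation

**Notation.** We write $e_1,\dots,e_d$ for the unit vectors and set $e_0=0$. The product $\theta\cdot v$ is bilinear, $\langle\zeta,v\rangle=\bar\zeta\cdot v$, and $|\cdot|$ is the Euclidean norm. A chain $P$ with stationary law $\pi$ has Dirichlet form $\mathcal E(f)=\frac12\sum_{x,x'}\pi(x)P(x,x')(f(x)-f(x'))^2$. In angles and contour integrals, $\pi$ is the usual constant.

### 2.1 A generative model

Let $X_1,\dots,X_m\in\mathbb Z_{\ge0}^d$ be independent. Each takes at most $n$ values, and any two values of the same $X_i$ are at $\ell_1$-distance at most $t$, a positive integer. Let $S=\sum_iX_i$. For a target $c$ with $\Pr[S=c]>0$, let $\pi$ be the law of $(X_1,\dots,X_m)$ given $S=c$. We call the points of its support *solutions*.

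We may use coordinates in any basis of a lattice containing the differences between values, and then translate to make them nonnegative. This removes redundant counts, such as the number of households.

When the $X_i$ are identically distributed, forgetting their order gives DGR's distribution on multisets. A *$k$-fiber* is the set of multiset solutions containing a given multiset of size $m-k$. The reduced chain $P_k$ selects each $k$-fiber containing the current state with probability $1/(2\binom mk)$ and resamples from $\pi$ restricted to it. With the remaining probability it stays put.

### 2.2 Flexibility

**Definition 1.** A *splitting* is a representation $X_i=U_i+\beta_ie_{J_i}$, independent across $i$, where $J_i\in\{0,\dots,d\}$ and $\beta_i$ is a fair bit independent of the *label* $Z_i=(U_i,J_i)$. Its *flexibility* is $\min_{j\ge1}\sum_i\Pr[J_i=j]$.

The best splitting is found by a linear program. For a common law $\mathcal D$, choose weights $w(v,j)\ge0$ with $\sum_j(w(v,j)+w(v-e_j,j))\le2\mathcal D(v)$ for all $v\in\mathbb Z^d$. The flexibility is then $m\min_j\sum_vw(v,j)$.

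Let $B_j$ and $B_j'$ count the households with $J_i=j$ whose bits are $1$ and $0$, respectively. We call $L=(B_j,B'_j)_{1\le j\le d}$ the *load*. Given $S=c$, the labels determine the load, because $B=c-\sum_iU_i$.

Fix $M\ge mn(d+1)$ and $3\le K\le M$. The parameter $K$ bounds the counts, and $M$ may be increased for higher accuracy. For a large absolute constant $C_0$, put
$$F=C_0\,t^2\log M\,\log^2K,\qquad \delta=\frac1{100t}.$$

**Definition 2.** A load is *good* if $B_j,B_j'\ge F$ and $|\log(B_j/B_j')|\le\delta$ for all $j$. A target $c$ is *flexible* if $\|c\|_\infty\le K$ and $\Pr[L\text{ is good}\mid S=c]\ge1-M^{-C_0}$.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. If $K\ge2\max_j\mathbb ES_j$ and the flexibility is at least $C_1t^2\log M\log^2K$, then $S$ is a flexible target with probability at least $1-1/M$.*

*Proof.* The variables $B_j$ and $B'_j$ are sums of independent indicators with the same mean, which is at least half the flexibility. By Chernoff's bound, all are within a factor $1\pm\delta/3$ of their means, except with probability $M^{-C_0-2}$. In that case the load is good. By Markov's inequality, the condition on loads in Definition 2 fails with probability at most $M^{-2}$.

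Also, $\operatorname{Var}S_j\le tK/2$, and $K$ is at least the flexibility. Bernstein's inequality gives $\Pr[\|S\|_\infty>K]\le de^{-\Omega(K/t)}\le M^{-2}$. ∎

### 2.3 Main results

**Theorem 2.** *There is a randomized algorithm, running in time polynomial in $M$ and the input length, with the following guarantees. Given a splitting and a flexible target $c$, its output is within total variation distance $1/M$ of $\pi$. With probability at least $1-1/M$, it also estimates $\Pr[S=c]$ to within a factor $1\pm1/M$.*

The degree of the polynomial does not depend on $d$ or $t$.

**Theorem 3.** *Suppose the $X_i$ are identically distributed and $c$ is flexible for some splitting. Let $k=t+1$. For some $r=M^{O(t)}$,*
$$\mathbb E_{x\sim\pi}\,d_{\mathrm{TV}}\big(P_k^r(x,\cdot),\pi\big)\le1/M.$$

Thus the chain forgets almost every individual starting point. In particular, one connected component carries almost all of $\pi$. Exponential tilting of $\mathcal D$ leaves $\pi$ unchanged, so it is enough that $c$ be flexible for some tilt.

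Suppose that $t$ is bounded, $n$ is polynomial in $m$, and the expected counts are polylogarithmic. Then Lemma 1 asks for flexibility $O(\log m\,(\log\log m)^2)$. This is optimal for the reduced chain up to the doubly logarithmic factor.

**Proposition 4.** *For every fixed $k\ge2$ there are identically distributed models with $t=4$, $n=O(m)$, expected counts $O(\log m)$ and flexibility $\Omega_k(\log m)$ for which the following holds. With probability $1-o(1)$ over the target, every component of $P_k$ has $\pi$-measure at most $1/2$.*

Our last result concerns $N\times N\times N$ tables. A *basic move* adds $(e_x-e_{x'})\otimes(e_y-e_{y'})\otimes(e_z-e_{z'})$, which preserves all three two-way margins.

**Theorem 5.** *Fix $\lambda\ge1$. Let $Y$ have independent Poisson entries with arbitrary means in $[1/\lambda,\lambda]$, and let $\pi$ be its law given its two-way margins. Let $P$ be the lazy Metropolis chain for $\pi$ that proposes a uniformly random basic move. There is an absolute constant $C$ such that*
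$$\mathbb E\,d_{\mathrm{TV}}\big(P^{N^C}(Y,\cdot),\pi\big)=O_\lambda(1/N).$$

Under the hypothesis of no three-way interaction, $\pi(y)\propto1/\prod y_{ijk}!$. The theorem then describes the usual Monte Carlo exact test, started at the observed table.

## 3 Related work

**Knapsack sampling and local limit theorems.** The knapsack algorithms of Dyer (2003) and Morris and Sinclair (2004) are polynomial for a fixed number of constraints. See Dadush et al. (2026) for recent work on counting solutions of integer programs, and Kuchukova, Perkins and Povill (2026) for colorings with prescribed class sizes. Barvinok and Hartigan (2010) and Kuperberg, Lovett and Peled (2017) prove Gaussian approximations to $\Pr[S=c]$ in growing dimension. Their general criteria require variances that grow polynomially with $d$, and they do not provide samplers. We allow polylogarithmic variances and use no Gaussian approximation.

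**Markov bases.** Diaconis and Sturmfels (1998) introduced walks on tables using moves that connect every fiber. For three-way tables, such moves must be arbitrarily complicated (De Loera and Onn, 2006). Rapid mixing is known in structured cases, such as binary matrices with fixed margins (Fu, Qin and Wang, 2026). We know of no earlier polynomial mixing bound in the setting of Theorem 5.

**Soft constraints.** Penalizing $|S-c|^2$ for binary variables gives an Ising model. Mikulincer and Sohn (2025) prove rapid mixing for a rank-one penalty, and Guo, Spielman and Zhang (2026) use an Ising model for vector balancing. These results do not enforce $S=c$.

**Techniques.** Complex Langevin dynamics is due to Parisi (1983) and Klauder (1983). Our proof of Proposition 10 follows the formal justification discussed by Aarts, Seiler and Stamatescu (2010) and controls its error terms. Positive representations of complex measures were studied by Salcedo (1997) and Weingarten (2002). Extracting fair bits from lattice variables is classical (Davis and McDonald, 1995).

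Section 6 uses spectral independence and the local-to-global method (Anari, Liu and Oveis Gharan, 2020; Alev and Lau, 2020). It also uses weak Poincaré inequalities, in the spirit of Huang, Mohanty, Rajaraman and Wu (2025). Lemma 13 combines the entropy method of Benjamini, Duminil-Copin, Kozma and Yadin (2015) with the rounding of Goemans and Williamson (1995).

## 4 The Langevin Chain

Proofs for this section appear in Appendix A.

**Preliminaries.** Set
$$h=M^{-A},\qquad\eta=h^3,\qquad T=\lceil h^{-5/4}\rceil,\qquad\rho=\frac{\delta}{32\log K}.$$
We first choose a large constant $A$, and then choose $C_0$ large in terms of $A$. Thus $M^{-C_0}\le\eta^2$, and $F\rho^2$ is as large a multiple of $\log(1/\eta)$ as we need. We write $O^*(x)$ for a quantity of modulus at most $M^Cx$. The constants in $O$ and $O^*$ do not depend on $A$ or $C_0$.

In this section we assume only that
$$\|c\|_\infty\le K,\qquad\Pr[L\text{ is not good}\mid S=c]\le2\eta.\tag{H}$$
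A good load then exists, so $F\le K\le M$. Hence $t$, $1/\rho$ and all entries of the $X_i$ are $O(M)$.

We work in the box
$$\mathcal T=\{\theta\in\mathbb C^d:\ |\operatorname{Re}\theta_j|\le4\delta,\ |\operatorname{Im}\theta_j|\le\rho\text{ for all }j\}.$$
Let $\Pi$ be the Euclidean projection onto $\mathcal T$. Test functions defined on $\mathcal T$ are extended to $\mathbb C^d$ by composing with $\Pi$.

Let $s$ be an outcome of $(Z_i,\beta_i)$, with probability $p_i(s)>0$ and household vector $v_s$. Define
$$q_{i,s}(\theta)=\frac{p_i(s)e^{\theta\cdot v_s}}{\mathbb Ee^{\theta\cdot X_i}},\qquad G(\theta)=\sum_{i,s}q_{i,s}(\theta)v_s.$$
For a label $a$, define $p_i(a)$ and $q_{i,a}$ by summing over the bit.

Let $e$ range over unordered pairs $\{s,s'\}$ of outcomes of a common household $i$. Write $p_e=p_i(s)p_i(s')$, $q_e=q_{i,s}q_{i,s'}$ and $v_e=v_s-v_{s'}$. On $\mathcal T$ we have $|\theta\cdot v_e|\le1/20$, so
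$$|q_{i,s}/p_i(s)-1|\le0.055,\qquad|q_e/p_e-1|\le0.12.\tag1$$
Differentiation gives $\nabla G=\sum_eq_ev_ev_e^{\mathsf T}$.

### 4.1 A positive representation

Define
$$\varphi_{B,B'}(\theta)=\Big(\frac{1+e^{-\theta}}2\Big)^B\Big(\frac{1+e^\theta}2\Big)^{B'},\qquad W_{B,B'}=\binom{B+B'}{B}2^{-B-B'}.$$
Then $W_{B,B'}$ is the mean of $\varphi_{B,B'}$ over a vertical segment of length $2\pi$. For a load $L$, let $\Phi_L(\theta)=\prod_j\varphi_{B_j,B_j'}(\theta_j)$ and $W(L)=\prod_jW_{B_j,B_j'}$, with $W(L)=0$ if an entry is negative. For a label $a=(u,j)$, put $\omega_a(\theta)=e^{\theta\cdot u}(1+e^{\theta\cdot e_j})/2$. Labels $z$ with load $L$ satisfy
$$\Pr[Z=z,\ S=c]=W(L)\prod_ip_i(z_i),\qquad\Phi_L(\theta)=e^{-c\cdot\theta}\prod_i\omega_{z_i}(\theta).\tag2$$

So, given the labels, the Fourier integral for the event $S=c$ factors over coordinates. We replace each complex factor by a probability measure. Positivity prevents errors from growing exponentially with $d$.

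**Lemma 6.** *Let $B,B'\ge F/2$, and suppose $\alpha=\log(B/B')$ satisfies $|\alpha|\le2\delta$. There is a probability measure $\kappa_{B,B'}$ on $\mathbb C$ with two properties.*

*(a) It is the image of a standard complex Gaussian under an $O(F^{-1/2})$-Lipschitz map that commutes with conjugation and sends $0$ to $\alpha$.*

*(b) If $H:\mathbb C\to\mathbb C$ is continuous, bounded by $1$, and holomorphic within distance $\rho/5$ of $\alpha$, then*
$$\int H\,d\kappa_{B,B'}=\frac1{2\pi\mathrm iW_{B,B'}}\int_{\alpha-\mathrm i\rho/10}^{\alpha+\mathrm i\rho/10}H\varphi_{B,B'}\,d\theta+O(\eta).$$

Call a load *nearly good* if it is within $\ell_1$-distance $2t+2$ of a good load. Its entries are then at least $F/2$, and its log-ratios $\alpha_j$ have modulus at most $1.5\delta$. For such a load, let $\kappa_L=\bigotimes_j\kappa_{B_j,B'_j}$. By (a),
$$\Pr_{\Lambda\sim\kappa_L}\big[\max_j|\Lambda_j-\alpha_j|>\rho/10\big]\le\eta/2.\tag3$$
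Now draw $Z$ given $S=c$, and then draw $\Lambda\sim\kappa_{L(Z)}$. If the load is not nearly good, set $\Lambda=0$.

**Definition 3.** Let $H:\mathbb C^d\to\mathbb C$ be a random continuous function, bounded by $1$ and independent of $(Z,\Lambda)$. It is *regular* if the following holds for every nearly good $L$. With probability at least $1-\eta$ over $H$ and $\Lambda\sim\kappa_L$, the open ball of radius $2\rho/5$ about $\Lambda$ lies in $\mathcal T$ and $H$ is holomorphic on it.

The constant $1$ is regular by (3). Regularity is preserved under multiplication by functions that are holomorphic and bounded by $1$ on $\mathcal T$. Define
$$D_jH(\theta)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho/10}H(\theta+ze_j)\,\frac{dz}{z^2}.$$
This is always bounded by $10/\rho$. It equals $\partial_jH$ when $H$ is holomorphic on the corresponding closed disc.

**Lemma 7.** *For every regular $H$ and all $i,a,j$,*
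$$\mathbb E\big[(\mathbf 1[Z_i=a]-q_{i,a}(\Lambda))H(\Lambda)\big]=O^*(\eta),\tag4$$
$$\mathbb E\big[D_jH(\Lambda)+(G_j(\Lambda)-c_j)H(\Lambda)\big]=O^*(\eta).\tag5$$

By (4), $\Lambda$ encodes the marginals of the labels. By (5), it looks stationary for Langevin dynamics when tested against regular functions.

### 4.2 Defining the Langevin chain

The natural drift is $G(\theta)-c$. We add a holomorphic wall that is negligible near $\Lambda$ and confines the real parts. For $z\in\mathbb C$, let
$$R(z)=\frac{F\rho}{10}\big(w_+e^{-1/w_+}-w_-e^{-1/w_-}\big),\qquad w_\pm=\exp\frac{\pm z-3\delta}{8\rho}.$$
Put $b_j(\theta)=G_j(\theta)-c_j+R(\theta_j)$. With independent standard Gaussians $\xi_r\in\mathbb R^d$, define the chain $\Theta_r=\Theta_r(\theta)$ by
$$\Theta_0=\Pi\theta,\qquad\Theta_{r+1}=\Pi\big(\Theta_r-hb(\Theta_r)+\mathrm i\sqrt{2h}\,\xi_r\big).$$

### 4.3 Properties of the Langevin chain

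**Lemma 8.** *On $\mathcal T$, the map $\theta\mapsto\theta-hb(\theta)$ is $\sqrt{1-hF/10}$-Lipschitz and keeps all real parts in $[-4\delta,4\delta]$. Moreover, $|R(\theta_j)|\le\eta$ whenever $|\operatorname{Re}\theta_j|\le2\delta$.*

The projection is not holomorphic, but it almost never acts.

**Lemma 9.** *Let $L$ be nearly good and $\Lambda\sim\kappa_L$. With probability at least $1-\eta$, the open ball of radius $\rho/2$ about $\Lambda$ lies in $\mathcal T$, and $\theta\mapsto\Theta_r(\theta)$ is holomorphic on it for every $r\le2T$.*

Running the chain from $\Lambda$ therefore nearly preserves the expectation of $q_{i,a}$. Since the chain contracts, we can start it at $0$ instead.

**Proposition 10.** *Under (H), for $T\le r\le2T$,*
$$\Pr[Z_i=a\mid S=c]=\mathbb E\,q_{i,a}(\Theta_r(0))+O^*(h^{1/4}).$$

## 5 An Algorithm Based on the Langevin Chain

*Pinning* $Z_i=(u,j)$ replaces $X_i$ by $u+\beta_ie_j$. The result is another instance with the same parameters. Because the bit remains free, pinning does not use up flexibility. Specifically, let $c$ be flexible and pin any fixed set of labels according to their law given $S=c$. By Markov's inequality, with probability at least $1-\eta$,
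$$\Pr[L\text{ is not good}\mid S=c,\text{ pinned labels}]\le\eta.\tag6$$

The algorithm is as follows.

1. For $i=1,\dots,m$, run the Langevin chain of the current instance $\lceil1/h\rceil$ times, for $T$ steps from $0$. Average $\operatorname{Re}q_{i,a}(\Theta_T)$ for each label $a$. Draw $Z_i$ in proportion to the positive parts of these averages, and pin it.
2. Compute $B=c-\sum_iU_i$. For each $j$, give bit $1$ to a uniformly random set of $B_j$ households with $J_i=j$, and bit $0$ to the rest.

If either step is impossible, the algorithm reports failure. Otherwise its output matches $c$ exactly.

*Proof of Theorem 2.* Suppose (6) holds for the current pinning. By Proposition 10 and Chebyshev's inequality, all the averages are within $O^*(h^{1/4})$ of the true conditional probabilities, except with probability $O^*(h^{1/2})$. We can therefore couple step 1 with exact sequential sampling, with total failure probability $O^*(h^{1/4})$. For large $A$, these errors are below $M^{-10}$. Step 2 is exact given the labels.

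There are at most $M$ pairs $(i,a)$. Under exact sampling, every chosen label therefore has conditional probability at least $M^{-3}$, except with probability $M^{-2}$. In that case the product of our estimates is within a factor $1\pm M^{-5}$ of $\Pr[Z=z\mid S=c]$. Dividing the first expression in (2) by this product estimates $\Pr[S=c]$.

Finally, the updates are nonexpansive. Computing each to accuracy $h^2$ changes $\Theta_T$ by $O(Th^2)$, so $O(\log M)$ bits of precision suffice. ∎

## 6 Theoretical Results for the Reduced Chain

Proofs for this section appear in Appendix B. Comparing two Langevin chains with slightly different priors shows that the labels are weakly correlated.

**Lemma 11.** *Suppose (H) holds with $\eta$ in place of $2\eta$. For real functions $f_i$ bounded by $1$, the law given $S=c$ satisfies*
$$\operatorname{Var}\sum_if_i(Z_i)\le\frac54\sum_i\mathbb Ef_i(Z_i)^2+O^*(h^{1/8}).$$

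A change to one household can be offset by flipping at most $t$ other bits. Write $x\sim x'$ if two solutions differ in at most $t+1$ households. Summing over ordered pairs, define
$$\mathcal Q(f)=\sum_{x\sim x'}\min\{\pi(x),\pi(x')\}\,(f(x)-f(x'))^2.$$

**Lemma 12.** *If $c$ is flexible, every $f$ with values in $[0,1]$ satisfies $\operatorname{Var}_\pi f\le m^2\mathcal Q(f)+M^{-2}$.*

The additive error allows for small disconnected components. It does not prevent mixing from a typical point.

**Lemma 13.** *Let $P$ be a lazy chain on a finite set $\Omega$ with stationary law $\pi$. Suppose $\operatorname{Var}_\pi f\le C_{\mathrm P}\mathcal E(f)+\gamma$ for all $f:\Omega\to\{0,1\}$. Then for every $r\ge1$,*
$$\mathbb E_{x\sim\pi}\,d_{\mathrm{TV}}(P^r(x,\cdot),\pi)\le4C_{\mathrm P}\sqrt{\log|\Omega|/r}+7\gamma.$$

*Proof of Theorem 3.* Let $f$ depend only on the multiset. If $x\sim x'$, their multisets lie in a common $k$-fiber $\mathcal F$. Writing $\bar f$ for the mean of $f$ on $\mathcal F$, the corresponding term of $\mathcal Q(f)$ is at most
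$$2\pi(x)(f(x)-\bar f)^2+2\pi(x')(f(x')-\bar f)^2.$$
Each solution has at most $(mn)^k$ neighbors, so
$$\mathcal Q(f)\le4(mn)^k\sum_{\mathcal F}\pi(\mathcal F)\operatorname{Var}_\pi(f\mid\mathcal F)=8(mn)^k\binom mk\mathcal E(f).$$
Now apply Lemmas 12 and 13, using $\log|\Omega|\le m\log n$. ∎

## 7 Discussion and Limitations

Logarithmically many adjustable households per count, up to the factor $t^2\log^2K$, make exact matching tractable in any dimension. The condition can be checked by a linear program, and it places no restriction on which other household types are missing.

The results are asymptotic. Our constants and exponents are large, and flexibility forces $m\ge2dF$. The theorems therefore do not certify DGR's experiments on individual Census blocks, where $m$ is often smaller than $d$. Theorems 3 and 5 concern typical starting points, which need not include the output of an integer program. The accuracy we guarantee is also limited by the flexibility, through $M$.

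Proposition 4 is a lower bound for the reduced chain only. We do not show that every algorithm needs logarithmic flexibility, and we do not know whether the factor $\log^2K$ can be removed.

## References

- G. Aarts, E. Seiler and I.-O. Stamatescu. Complex Langevin method: When can it be trusted? *Phys. Rev. D*, 2010.
- V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. *STOC*, 2020.
- N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.
- A. Barvinok and J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 2010.
- I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- D. Dadush, A. Dürr, T. Hamm, J. Schmidt and K. Węgrzycki. A simple algorithm for counting solutions to integer programs. arXiv:2610.19200, 2026.
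- B. Davis and D. McDonald. An elementary proof of the local central limit theorem. *J. Theoret. Probab.*, 1995.
- J. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.*, 2006.
- P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*, 1987.
- P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.
- C. Dwork, K. Greenewald and M. Raghavan. Synthetic Census data generation via multidimensional multiset sum. arXiv:2404.10095, 2024.
- M. Dyer. Approximate counting by dynamic programming. *STOC*, 2003.
- W. Fu, Q. Qin and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.
- M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
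- H. Guo, D. Spielman and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.
- B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.
- J. Klauder. A Langevin approach to fermion and quantum spin correlation functions. *J. Phys. A*, 1983.
- A. Kuchukova, W. Perkins and X. Povill. Sampling colorings with fixed color class sizes. arXiv:2603.08259, 2026.
- G. Kuperberg, S. Lovett and R. Peled. Probabilistic existence of regular combinatorial structures. *GAFA*, 2017.
- D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.
- B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 2004.
- G. Parisi. On complex probabilities. *Phys. Lett. B*, 1983.
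- L. L. Salcedo. Representation of complex probabilities. *J. Math. Phys.*, 1997.
- D. Weingarten. Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals. *Phys. Rev. Lett.*, 2002.

**Organization of the appendix.** Appendices A and B contain the proofs for Sections 4 and 6. Appendix C proves Proposition 4, and Appendix D proves Theorem 5.

## A Omitted Proofs from Section 4

We use the following form of Taylor's theorem. Suppose $|H|\le1$ on $\mathbb C^d$ and $H$ is holomorphic within distance $\varrho$ of $\theta_0$. Its Taylor polynomial $H_{<p}$ of degree $p-1$ satisfies
$$|H(\theta)-H_{<p}(\theta)|\le3\big(2|\theta-\theta_0|/\varrho\big)^p\quad\text{for all }\theta\in\mathbb C^d.\tag7$$
To see this, put $x=|\theta-\theta_0|/\varrho$. By Cauchy's estimate, the term of degree $l$ is at most $x^l$. If $x\le1/2$, sum the tail. Otherwise, use $1+\sum_{l<p}x^l\le3(2x)^p$.

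### A.1 Proof of Lemma 6

Drop the subscripts and put $N=B+B'\ge F$. For real $x,y$ with $|x-\alpha|\le N^{-1/2}$ and $|y|\le\pi$, we claim that
$$|\varphi(x+\mathrm iy)|\le O(W\sqrt N)\,e^{-\Omega(Ny^2)}.\tag8$$
This follows from three facts.

- The ratio $W/\varphi(\alpha)$ is the probability that a $\mathrm{Binomial}(N,B/N)$ variable equals $B$, so it is $\Omega(N^{-1/2})$.
- On the real line, $(\log\varphi)'(\alpha)=0$ and $(\log\varphi)''\le N/4$. Hence $\varphi(x)=O(\varphi(\alpha))$.
- With $u=e^x/(1+e^x)$, we have $|\varphi(x+\mathrm iy)|/\varphi(x)\le\exp(-Nu(1-u)(1-\cos y))$.

Let $\nu$ be the complex measure $\varphi(\alpha+\mathrm iy)\,dy/(2\pi W)$ on $|y|\le\pi$. It has total mass $1$. Its moments $\mu_l=\int(\mathrm iy)^l\,d\nu$ are real, by conjugation symmetry. By (8), $\int|y|^l\,d|\nu|\le(Cl/F)^{l/2}$ for all $l\ge1$ and an absolute $C$.

Let $g$ be a standard complex Gaussian. Then $\mathbb E|g|^l=\Gamma(1+l/2)$ lies between $(l/2e)^{l/2}$ and $l^{l/2}$. We can therefore choose $\sigma=O(F^{-1/2})$ so that $\gamma_l=\mu_l/(\sigma^l\mathbb E|g|^l)$ satisfies $|\gamma_l|\le5^{-l}$ for all $l\ge1$. It follows that
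$$\psi(\vartheta)=1+2\sum_{l\ge1}\gamma_l\cos l\vartheta\in[1/2,3/2].$$
Let $\chi$ be the increasing map of $[-\pi,\pi]$ that sends the uniform law to the density $\psi/2\pi$. It is odd and $2$-Lipschitz. Define $\kappa$ as the law of
$$\alpha+\sigma|g|e^{\mathrm i\chi(\arg g)}.$$
This map is $2\sigma$-Lipschitz and commutes with conjugation, which proves (a).

Since $|g|$ and $\arg g$ are independent, $\int(\theta-\alpha)^l\,d\kappa=\mu_l$. Thus $\kappa$ and $\nu$ agree on polynomials in $\theta$. Apply (7) with $p=\lceil\log(1/\eta)\rceil$. Under either $\kappa$ or $|\nu|$, the remainder integrates to at most $3\,(O(p/(F\rho^2)))^{p/2}=O(\eta)$. By (8), restricting $\nu$ to $|y|\le\rho/10$ costs another $O(\eta)$. This proves (b). ∎

### A.2 Proof of Lemma 7

**One coordinate.** Fix a nearly good $L$ and write $\mathbb E_L$ for expectation over $H$ and $\Lambda\sim\kappa_L$. Freeze $H$ and all coordinates of $\Lambda$ other than $j$. By regularity and (3), with probability at least $1-2\eta$ the resulting function of $\theta_j$ is holomorphic within distance $3\rho/10$ of $\alpha_j$. This event does not involve $\Lambda_j$, so we can apply Lemma 6 on it. We do so in two ways.

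First, let $\varphi=\varphi_{B_j,B_j'}$. The function $D_jH+H\varphi'/\varphi$ is $O^*(1)$, and it equals $\partial_j(H\varphi)/\varphi$ within distance $\rho/5$ of $\alpha_j$. Its contour integral consists of two endpoint terms, which are negligible by (8). Hence
$$\mathbb E_L[D_jH+H\,\partial_j\log\Phi_L]=O^*(\eta).\tag9$$

Second, let $L'$ be a nearly good load obtained by increasing $B_j$ or $B_j'$ by one. Then $W(L')/W(L)=1+O(\delta)$, and $\Phi_{L'}/\Phi_L=(1+e^{\mp\theta_j})/2=1+O(\delta)$ on $\mathcal T$. We have
$$W(L')\,\mathbb E_{L'}H=W(L)\big(\mathbb E_L[H\Phi_{L'}/\Phi_L]+O(\eta)\big).\tag{10}$$
Indeed, Lemma 6 expresses the two sides as integrals of the same function over parallel segments at distance $O(1/(B_j+B_j'))$. By Cauchy's theorem, these differ by integrals over the two short sides of a rectangle. Those are negligible by (8).

**Proof of (4).** Fix the labels $z$ of all households other than $i$. For a label $a$ of household $i$, let $L_a$ be the resulting load, and let $\pi(z,a)$ be the probability of these labels given $S=c$. For any two labels, $\|L_a-L_{a'}\|_1\le2t+2$. By (2),
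$$p_i(a)\,q_{i,a'}\,\Phi_{L_a}=p_i(a')\,q_{i,a}\,\Phi_{L_{a'}}.\tag{11}$$

Suppose that $L_a$ or $L_{a'}$ is good, and let $L_*$ be their entrywise minimum. All loads between $L_*$ and either of them are nearly good. Apply (10) repeatedly, descending from $L_a$ to $L_*$ with the test function $Hq_{i,a'}/(2p_i(a'))$. Do the same from $L_{a'}$ with the roles reversed. There are $O(t)$ steps, so the factors $1+O(\delta)$ have bounded product. By (11), the main terms at $L_*$ agree. Using (2), we obtain
$$\big|\pi(z,a)\,\mathbb E[Hq_{i,a'}\mid z,a]-\pi(z,a')\,\mathbb E[Hq_{i,a}\mid z,a']\big|\le O(t\eta)\big(\pi(z,a)p_i(a')+\pi(z,a')p_i(a)\big).$$

If neither load is good, the same inequality holds with $O(1)$ in place of $O(t\eta)$, by (1). By (H), these cases contribute $O(\eta)$ in total. Summing over $z$ and $a'$, and using $\sum_{a'}q_{i,a'}=1$, gives (4).

**Proof of (5).** Average (9) over $Z$. Loads that are not nearly good contribute $O^*(\eta)$. By (2),
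$$\partial_j\log\Phi_{L(Z)}=\sum_{i,a}\mathbf 1[Z_i=a]\,\partial_j\log\omega_a-c_j.$$
Apply (4) to $H\,\partial_j\log\omega_a$, rescaled by a factor $O(M)$, to replace each indicator by $q_{i,a}$. Since $\sum_{i,a}q_{i,a}\partial_j\log\omega_a=G_j$, this gives (5). ∎

### A.3 Proof of Lemma 8

Taking $H=1$ in (4) and using (1) gives
$$\big|\Pr[Z_i=a\mid S=c]-p_i(a)\big|\le0.055\,p_i(a)+O^*(\eta).\tag{12}$$
For a good load, at least $2F$ labels have direction $j$, and $\sum_i(U_i)_j+(B_j+B_j')/2\le1.01K$. By (12), the unconditioned model therefore has $\sum_i\Pr[J_i=j]\ge F$ and $\mathbb ES_j\le2K$.

The second bound and (1) give $|G_j-c_j|\le4K$ on $\mathcal T$. The first gives, by keeping only the variance due to the bits,
$$\sum_ep_e|\zeta\cdot v_e|^2=\sum_i\operatorname{Var}(\zeta\cdot X_i)\ge F|\zeta|^2/4\qquad(\zeta\in\mathbb C^d).\tag{13}$$

Next consider the wall. On $\mathcal T$ we have $|\arg w_\pm|\le1/8$ and $|w_\pm|\le K^4$. In particular, $b$ and its first two derivatives are $O^*(1)$. Also,
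$$R'=\frac F{80}\sum_\pm(1+w_\pm)e^{-1/w_\pm}.$$
Each summand has modulus at most $2$ if $|w_\pm|\le1$, and positive real part otherwise. Hence
$$\operatorname{Re}R'\ge-F/20.\tag{14}$$
By (1), (13) and (14), $\operatorname{Re}\langle\zeta,\nabla b\,\zeta\rangle\ge F|\zeta|^2/10$. Since $\mathcal T$ is convex, the squared Lipschitz constant of $\theta-hb(\theta)$ is at most $1-hF/5+O^*(h^2)\le1-hF/10$.

If $\operatorname{Re}\theta_j\ge3.5\delta$, then $|w_+|\ge K^2$ and $|w_-|\le1$. Thus $\operatorname{Re}R(\theta_j)\ge(F\rho/10)(K^2/2-1)>4K$, and the step decreases $\operatorname{Re}\theta_j$. The negative side is symmetric. Since $h|b_j|\le\delta/2$, all real parts stay in $[-4\delta,4\delta]$.

Finally, if $|\operatorname{Re}\theta_j|\le2\delta$, then $|w_\pm|\le K^{-4}$. So $|R(\theta_j)|\le Fe^{-K^4/2}\le\eta$, because $K\ge C_0\log M$. ∎

### A.4 Proof of Lemma 9

By Lemmas 6 and 8, $\Theta_r(\Lambda)$ is a Lipschitz function of the Gaussians $g$ defining $\Lambda$ and the Gaussians $\xi$. By Cauchy–Schwarz, its squared Lipschitz constant is at most
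$$O(1/F)+2h\sum_{l\ge0}(1-hF/10)^l=O(1/F).$$
Replacing $(g,\xi)$ by $(\bar g,-\xi)$ conjugates the trajectory, so $\mathbb E\operatorname{Im}\Theta_r=0$. By Gaussian concentration, a given coordinate of $\operatorname{Im}\Theta_r$ exceeds $\rho/2$ in modulus with probability at most $2e^{-\Omega(F\rho^2)}$. With probability at least $1-\eta$, this happens for no coordinate and no $r\le2T$, and the event in (3) does not occur.

In that case, let $|\theta-\Lambda|<\rho/2$. Then $\theta\in\mathcal T$. By contraction, all imaginary parts along its trajectory have modulus strictly below $\rho$, so $\Pi$ never changes an imaginary part. By Lemma 8, it never changes a real part. On this ball, $\Theta_r$ is therefore a composition of holomorphic maps. ∎

### A.5 Proof of Proposition 10

Fix $l<2T$ and let $\Psi(\theta)=q_{i,a}(\Theta_l(\theta))/2$. By Lemma 9, each $(\rho/10)D_j\Psi$ is regular. With a fresh Gaussian $\xi$, put
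$$\Lambda'=\Pi\Lambda-hb(\Pi\Lambda)+\mathrm i\sqrt{2h}\,\xi.$$
Then $\mathbb E\Psi(\Lambda')=\mathbb Eq_{i,a}(\Theta_{l+1}(\Lambda))/2$. On the event of Lemma 9, apply (7) about $\Lambda$ with $p=3$ and average over $\xi$. This gives
$$\mathbb E\Psi(\Lambda')-\mathbb E\Psi(\Lambda)=-h\sum_j\mathbb E\big[D_jD_j\Psi(\Lambda)+b_j(\Lambda)D_j\Psi(\Lambda)\big]+O^*(h^{3/2}+\eta).$$
By (3) and Lemma 8, replacing $b_j$ by $G_j-c_j$ costs $O^*(\eta)$. The sum is then $O^*(\eta)$ by (5).

Each step therefore changes $\mathbb Eq_{i,a}$ by $O^*(h^{3/2})$. Summing over $l<r$ and applying (4) with $H=1$ gives
$$\mathbb Eq_{i,a}(\Theta_r(\Lambda))=\Pr[Z_i=a\mid S=c]+O^*(h^{1/4}).$$
With common noise, $|\Theta_r(\Lambda)-\Theta_r(0)|\le(1-hF/10)^{T/2}\operatorname{diam}\mathcal T=O^*(h)$. Since $q_{i,a}$ is $O^*(1)$-Lipschitz, the proposition follows. ∎

## B Omitted Proofs from Section 6

### B.1 Proof of Lemma 11

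Let $\tau=h^{1/8}$, and reweight each label $a$ of household $i$ by $e^{\tau f_i(a)}$. This changes probabilities given $S=c$ by a factor at most $e^{2\tau m}\le2$. So the tilted instance satisfies (H).

Run the two Langevin chains $\Theta$ and $\Theta'$ from $0$ with common noise, and put $\zeta_r=(\Theta'_r-\Theta_r)/\tau$. Their drifts $b$ and $b'$ differ by $O^*(\tau)$, so Lemma 8 gives $|\zeta_r|=O^*(1)$ for all $r$. Since $\Pi$ is nonexpansive,
$$|\zeta_{r+1}|^2\le|\zeta_r|^2-\frac{2h}\tau\operatorname{Re}\langle\zeta_r,b'(\Theta'_r)-b(\Theta_r)\rangle+O^*(h^2).$$
By telescoping, some $r\in[T,2T)$ has $\mathbb E|\zeta_r|^2-\mathbb E|\zeta_{r+1}|^2\le O^*(1/T)$. Fix this $r$.

Put $z_e=\zeta_r\cdot v_e$, and let $f_e$ be the difference of $f_i$ across the pair $e$, oriented as $v_e$ is. Evaluate $q_e$ at $\Theta_r$. Linearizing gives
$$\frac{b'(\Theta'_r)-b(\Theta_r)}\tau=\sum_eq_e(z_e+f_e)v_e+\operatorname{diag}(R')\,\zeta_r+O^*(\tau).$$
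Using (13), (14) and $1/(hT)\le\tau$, we deduce that
$$\mathbb E\sum_e\Big(\operatorname{Re}\big[q_e\bar z_e(z_e+f_e)\big]-\tfrac15p_e|z_e|^2\Big)\le O^*(\tau).\tag{15}$$

Given $S=c$, the tilt changes the mean of $\sum_if_i(Z_i)$ by $\tau\operatorname{Var}\sum_if_i(Z_i)+O^*(\tau^2)$. Compute both means by Proposition 10 and linearize again:
$$\operatorname{Var}\sum_if_i(Z_i)=\mathbb E\sum_e\operatorname{Re}\big[q_ef_e(z_e+f_e)\big]+O^*(\tau).$$
Subtract the left side of (15). Up to $O^*(\tau)$, the variance is at most the expected sum over $e$ of
$$\operatorname{Re}\big[q_e(f_e-\bar z_e)(f_e+z_e)\big]+\tfrac15p_e|z_e|^2.$$
Now $(f-\bar z)(f+z)=f^2-|z|^2+2\mathrm if\operatorname{Im}z$. By (1), each term is therefore at most
$$p_e\big(1.12f_e^2+0.24|f_e||z_e|-0.68|z_e|^2\big)\le1.15\,p_ef_e^2.$$
Finally, $\sum_ep_ef_e^2\le\sum_{i,a}p_i(a)f_i(a)^2$. The lemma follows from (12), since $1.15/0.945<5/4$. ∎

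### B.2 Proof of Lemma 12

All laws in this proof are conditional on $S=c$. Let $\gamma=O^*(h^{1/8})$ bound the error in Lemma 11. Put $f_i=\mathbb E[f\mid Z_i]-\mathbb Ef$ and $\Sigma=\sum_i\mathbb Ef_i^2$. Then
$$\Sigma^2=\operatorname{Cov}\Big(f,\sum_if_i\Big)^2\le\operatorname{Var}f\cdot\big(\tfrac54\Sigma+\gamma\big).$$
Hence $\Sigma\le\frac32\operatorname{Var}f+4\gamma$. The same bound holds under every pinning satisfying (6).

Let $V_l$ be the average of $\mathbb E\operatorname{Var}(f\mid Z_I)$ over sets $I$ of size $l$. The law of total variance gives
$$V_{l+1}\ge\Big(1-\frac3{2(m-l)}\Big)V_l-O^*(h^{1/8}).$$
For $j\ge2$ we have $1-\frac3{2j}\ge(1-\frac1j)^2$. Iterating, and taking $A$ large, gives $\operatorname{Var}f=V_0\le m^2V_{m-1}+M^{-2}$.

It remains to show that $V_{m-1}\le\mathcal Q(f)$. Fix all labels other than $Z_i$, and let $\nu$ be the conditional law of the solution. Let $\mathcal Q_\nu$ denote $\mathcal Q$ with $\nu$ in place of $\pi$. Given also $X_i=v$, the other households with direction $j$ and bit $1$ form a uniform subset of a prescribed size, independently over $j$.

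The graph of single exchanges on subsets of a fixed size has combinatorial Laplacian gap at least $1$ (Diaconis and Shahshahani, 1987). So does any Cartesian product of such graphs. Therefore $\mathbb E_\nu\operatorname{Var}_\nu(f\mid X_i)$ is at most the part of $\mathcal Q_\nu(f)$ with $x_i=x_i'$.

For two possible values $v\ne v'$, couple the subsets so that they are nested. The resulting solutions $x,x'$ differ in household $i$ and in at most $\|v-v'\|_1\le t$ others. The coupling probability of $(x,x')$, multiplied by $\nu(X_i=v)\nu(X_i=v')$, is at most $\min\{\nu(x),\nu(x')\}$. By Jensen's inequality, $\operatorname{Var}_\nu\mathbb E_\nu[f\mid X_i]$ is at most the part of $\mathcal Q_\nu(f)$ with $x_i\ne x'_i$.

Thus $\operatorname{Var}_\nu f\le\mathcal Q_\nu(f)$. An average of minima is at most the minimum of the averages, so averaging over the fixed labels completes the proof. ∎

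### B.3 Proof of Lemma 13

Let $(Y_l)$ be the stationary chain, and let $\mathsf H_l$ be the entropy of $Y_l$ given $Y_0$. By the Markov property,
$$\mathsf H_{l+1}-\mathsf H_l=\mathbb E\,\mathrm{KL}\big(P^l(Y_1,\cdot)\,\|\,P^{l+1}(Y_0,\cdot)\big).$$
For some $l<r$, this is at most $\epsilon^2:=\log|\Omega|/r$.

Define unit vectors $u_x=\sqrt{P^l(x,\cdot)}$ and $u'_x=\sqrt{P^{l+1}(x,\cdot)}$. Since $|\sqrt\mu-\sqrt\nu|^2\le\mathrm{KL}(\mu\|\nu)$, we have $\mathbb E|u_{Y_1}-u'_{Y_0}|^2\le\epsilon^2$. Laziness then gives $\mathbb E|u_{Y_0}-u'_{Y_0}|^2\le2\epsilon^2$. The expected angle between $u_{Y_0}$ and $u_{Y_1}$ is therefore at most $\frac\pi2(1+\sqrt2)\epsilon\le4\epsilon$.

Let $f(x)$ record the side of a uniformly random hyperplane through the origin on which $u_x$ lies. Two vectors are separated with probability equal to their angle divided by $\pi$. Average the hypothesis over $f$. For independent stationary $x,x'$, this gives
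$$\mathbb E\,\angle(u_x,u_{x'})\le4C_{\mathrm P}\epsilon+7\gamma.$$
This angle bounds $d_{\mathrm{TV}}(P^l(x,\cdot),P^l(x',\cdot))$. Averaging over $x'$ proves the bound at time $l$, and distance to stationarity does not increase with time. ∎

## C A Pathological Example for the Reduced Chain

*Proof of Proposition 4.* Let $\ell=k+1$ and $a=\log m/(20\ell)$. Take $\lfloor m/\log m\rfloor$ disjoint cycles of length $2\ell$, and give each vertex $u$ two coordinates, $u$ and $u'$. The household types are:

- $e_u+e_w$ for each edge $uw$, with probability $1/m$;
- $e_{u'}$ and $e_{u'}+e_u$ for each vertex $u$, each with probability $a/m$;
- $0$, with the remaining probability $4/5-o(1)$.

Give weight $a/m$ to each of the pairs $(0,e_{u'})$ and $(e_{u'},e_{u'}+e_u)$. This is a splitting with flexibility $a$. The expected counts are $O(\log m)$.

Call a cycle *frozen* if the households touching its coordinates are exactly the edges of one of its perfect matchings. This has probability $\Omega(e^{-2\ell(1+2a)})=\Omega_k(m^{-1/5})$. Changing one household changes the number of frozen cycles by at most $2$. By McDiarmid's inequality, some cycle is frozen with probability $1-o(1)$.

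The target then forces every solution to use one of the two perfect matchings of that cycle. Each has $\pi$-probability $1/2$. Passing from one to the other requires replacing $\ell>k$ households at once. ∎

## D Three-Way Contingency Tables

We prove Theorem 5. We may assume that $N$ is large in terms of $\lambda$. Below, $\mathrm{poly}(N)$ has absolute degree.

**Coordinates.** Take a tree on $[N]$ with root $o$, depth at most $100$, and at most $\lceil N^{1/100}\rceil$ children per vertex. Put $a_o=e_o$, and $a_x=e_x-e_{\mathrm{parent}(x)}$ for $x\ne o$. The tensors $a_x\otimes a_y\otimes a_z$ form a basis of the integer tables. Those with $o\notin\{x,y,z\}$ span the tables with zero margins. Fixing the margins is therefore the same as fixing the coordinates $j=(x,y,z)$ with $o\in\{x,y,z\}$. A single cell has coordinates in $\{0,1\}$, with at most $101^3$ ones.

**Gadgets.** For each such $j$ and each $w\ne o$, let
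$$\Gamma_{j,w}=a_x\otimes a_y\otimes a_z-a'_x\otimes a'_y\otimes a'_z,$$
where $a'_o=e_o-e_w$ and $a'_x=a_x$ otherwise. The subtracted term has zero margins, so $\Gamma_{j,w}$ has coordinate vector $e_j$. It has $4$, $6$ or $7$ nonzero cells, each equal to $\pm1$ and each having $w$ as an index. Given one of these cells, each of $x,y,z$ is the root, the corresponding index of the cell, or a child of that index. So every cell lies in at most $3(N^{1/100}+3)^3\le Q:=\lceil N^{1/20}\rceil$ gadgets.

**Households.** Split each entry of $Y$ into $Q$ independent Poisson pieces with equal means. Give each gadget its own piece of every cell in its support. Each gadget is one household, and so is each unused piece. Let $E$ be the event that all pieces are at most $100$. Then $\Pr[E^c]\le N^3Q(\lambda/Q)^{101}=O_\lambda(N^{-2})$.

Given $E$, the households are independent, and $n$ and $t$ are absolute constants. A nonzero table with zero margins has at least $8$ nonzero cells, so a household's coordinate vector determines its pieces. A gadget equals the positive part of $\Gamma_{j,w}$ with probability $\Omega_\lambda(Q^{-7})$, and likewise the negative part. These two values differ by $e_j$. Summing over $w$, the flexibility is at least $N^{1/2}$. Hence Lemma 1 applies with $K=M=\mathrm{poly}(N)$.

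**Typical margins.** Put $r_0=700(t+1)$. Adjacent solutions give tables at $\ell_1$-distance at most $r_0$. Call a table *roomy* if, for each $I\subset[N]$ with $|I|\le3r_0$, there is some $w\notin I$ such that all entries in $(I\cup\{w\})^3\setminus I^3$ are at least $r_0$. For fixed $I$, these sets of cells are disjoint as $w$ varies. So $Y$ is roomy except with probability $e^{-\Omega_\lambda(N)}$.

By Lemma 1 and Markov's inequality, with probability $1-O_\lambda(1/N)$ the margins have three properties:

- they are flexible for the model conditioned on $E$;
- given them, $E$ fails with probability at most $1/N$;
- given them, the table fails to be roomy with probability $e^{-\Omega_\lambda(N)}$.

Fix such margins, and let $\hat\pi$ be the law of $Y$ given both the margins and $E$. Then $\hat\pi\le2\pi$ and $d_{\mathrm{TV}}(\hat\pi,\pi)\le1/N$. Each solution has $\mathrm{poly}(N)$ neighbors. For every function $f$ of the table with values in $[0,1]$, Lemma 12 therefore gives
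$$\operatorname{Var}_\pi f\le\mathrm{poly}(N)\sum_{Y\text{ roomy}}\hat\pi(Y)\sum_{Y'}(f(Y)-f(Y'))^2+O_\lambda(1/N).\tag{16}$$
Here $Y'$ ranges over nonnegative tables with the same margins and $\|Y'-Y\|_1\le r_0$.

**Simulation by basic moves.** For a term of (16), let $g=Y'-Y$. Let $I$ be the set of indices appearing in its support, and choose $w$ by roominess. Since $g$ has zero margins,
$$g=\sum_{x,y,z\in I}g_{xyz}\,(e_x-e_w)\otimes(e_y-e_w)\otimes(e_z-e_w).$$
Perform these at most $r_0$ basic moves one at a time. Entries in $I^3$ move monotonically from $Y$ to $Y'$. The other affected entries start at $r_0$ or more and change by at most one per move. So every intermediate table is nonnegative.

All entries along the path are at most $100Q+r_0$. Hence each transition on it has stationary flow at least $\pi(Y)/\mathrm{poly}(N)$. Each transition is used by at most $\mathrm{poly}(N)$ pairs $(Y,Y')$, since both are within bounded $\ell_1$-distance of it. By Cauchy–Schwarz, (16) becomes
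$$\operatorname{Var}_\pi f\le\mathrm{poly}(N)\,\mathcal E(f)+O_\lambda(1/N).$$
The number of tables with the given margins is at most $\exp(\mathrm{poly}(N))$. Lemma 13 now proves Theorem 5. ∎
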